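\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Arbitrarily Small Disturbances Can Synchronize Heterogeneous Thermostatic Loads with Weakly Frequency-Dependent Set-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic frequency control of thermostatically controlled loads (TCLs) relies on two safeguards against synchronization: the loads have different periods, and their coupling to the grid is weak. We prove that these safeguards are not robust when the set-points vary smoothly with frequency and have no deadband. We consider noise-free loads with a continuous spread of periods and generic duty cycles, starting from a completely desynchronized state. A frequency signal of amplitude $O(H^{-1/2})$ and duration $H$ can make almost all loads switch ON together, while their aggregate demand stays nearly flat until a bounded time before the event. For signals that are small together with two derivatives, this amplitude is optimal up to a logarithm. We then close the loop through an arbitrary stable linear single-bus grid with integral control, assuming that the periods have a smooth density. For every sufficiently small positive gain, arbitrarily small demand disturbances synchronize the population and cause a frequency excursion of a fixed size. The disturbance and the time it takes do not depend on the number of loads. For any positive gain, the amplification from disturbance to frequency is unbounded. The proofs use echoes produced by replaying a weak signal at several slightly different speeds.
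\end{abstract}

\section{Introduction}

\textbf{Motivation and literature review:}
Refrigerators and similar appliances can support the grid by reacting to its frequency. The simplest rule, studied by Short, Infield and Freris \cite{short}, shifts the thermostat band in proportion to the frequency deviation. Since all loads see the same signal, their cycles may line up, and the resulting swings in demand can outweigh the support. This was demonstrated in \cite{angeli}, and it is a main reason for the use of randomized controllers \cite{angeli,tindemans,busic}.

Another line of work argues that randomization can be dispensed with, because real appliances differ from each other. Following the stability analysis in \cite{webbornmackay}, Webborn \cite{webborn} found in simulations that natural heterogeneity prevents synchronization under set-point control. Kasis and Lestas \cite{kasis} gave an analytic result for a different deterministic rule, in which a load reacts only when the frequency passes its own threshold. They assume incommensurable periods, a bound on the coupling and a constant uncontrollable demand. Their conclusion is that, in the limit of many loads, the frequency is arbitrarily close to nominal on arbitrarily long time intervals.

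An operator needs such a guarantee at all times and under a demand that is never exactly constant. This leads to the question studied here: \emph{if a population is large, heterogeneous, desynchronized and weakly coupled to the grid, do small disturbances leave it desynchronized?} There is reason to expect so. Heterogeneity damps the response to an isolated event, and in the weakly coupled Kuramoto model the incoherent state is nonlinearly stable under smooth perturbations of the initial condition \cite{fernandez,dietert}.

\textbf{Contribution:}
We show that the answer is negative for every smooth set-point rule with nonzero slope, of the supporting sign, at the nominal frequency. We use the grid model and the noise-free thermal model of \cite{kasis}, with a single integrator in the secondary control. The cycling rates have a bounded density and the duty cycles are irrational.
\begin{enumerate}[(i)]
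\item A prescribed frequency signal of duration $H$ and size $O(H^{-1/2})$ can synchronize any given fraction, less than one, of the loads. A signal of $C^2$ size $o(H^{-1/2}/\log H)$ cannot disturb the aggregate demand (Theorem~\ref{th:open}). Heterogeneity therefore protects against signals of size $\epsilon$ for a time of order $\epsilon^{-2}$, up to logarithms, and no longer.
\item In closed loop, with a $C^2$ density and any fixed, sufficiently small positive gain, arbitrarily small disturbances synchronize the loads. The frequency excursion is bounded below independently of the disturbance size, the gain and the number of loads (Theorem~\ref{th:weak}). This is the main result.
\item For an arbitrary positive gain and a $C^\kappa$ density, $\kappa\ge2$, disturbances of size $\epsilon$ can cause excursions of order at least $\epsilon^{1/\kappa}$ (Theorem~\ref{th:any}).
\end{enumerate}
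The time horizon is always fixed before the number of loads tends to infinity. The effect is thus distinct from the chance alignment of finitely many cycles.

The mechanism is an echo, as known for spins \cite{hahn} and plasmas \cite{gould}. The closest work is that of Ott, Platig, Antonsen and Girvan \cite{ott}, who computed the echo of two pulses in a population of phase oscillators and showed that it arises from neighboring harmonics of the phase response. We use the same interaction. Their echo is of second order in the pulse size, whereas we accumulate echoes until synchronization is almost complete. Steering many systems with one input is the subject of ensemble control \cite{likhaneja,liruths,agrachev}, from which we take the idea of generating new directions through second-order effects; phase models have been applied to TCLs in \cite{bomela}. Closing the loop imposes a further requirement: the aggregate demand must stay flat while the loads are being steered, since the disturbance has to cancel it. The last stage of our proof builds a solution from prescribed asymptotic data, in the spirit of \cite{caglioti}. We know of no earlier version of (i)--(iii).

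\textbf{Paper structure:}
Sections~\ref{s:not}--\ref{s:tcl} contain the notation and the models. Section~\ref{s:main} states the results, outlines the construction and discusses its scope. Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{Notation}\label{s:not}

We write $\ex(x)=\exp(2\pi\mathrm{i}x)$, $\br{x}=1+|x|$, and $\{x\}$ for the fractional part of $x$. The Fourier transform of a function $g$ is $\hat g(x)=\int g(t)\ex(-xt)\,dt$. The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of the derivatives up to order $r$, and $\partial$ is the time derivative. The symbols $\E$ and $\PP$ denote averages and fractions over the load population. Constants denoted by $C$ may change from line to line.

\section{Power system model}\label{sec:grid}

As in \cite{kasis}, the grid has a single frequency and linear generation dynamics,
\begin{equation}\label{grid}
\begin{gathered}
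M\dot\omega=p^M-D\omega-p^L-d,\\
p^M=\hat C\hat x+\hat D\omega,\qquad \dot{\hat x}=\hat A\hat x+\hat B\omega ,
\end{gathered}
\end{equation}
with $M,D>0$. All variables are deviations from an equilibrium: $\omega$ is the frequency, $p^M$ the generation, $d$ the aggregate TCL demand, and $p^L$ the uncontrollable demand, which we call the disturbance. For $x=(\omega,\hat x)$ we write \eqref{grid} as $\dot x=Ax+B(p^L+d)$, $\omega=C_\omega x$. By Cramer's rule, the transfer function from $p^L+d$ to $\omega$ is $Z/Q$, where
\[
Z(\zeta)=\det(\zeta I-\hat A),\qquad Q(\zeta)=-M\det(\zeta I-A).
\]

\begin{assumption}\label{a:grid}
$A$ is Hurwitz, $Z(0)=0$ and $Z'(0)\ne0$.
\end{assumption}

The first two conditions are equivalent to \cite[Assumption~1]{kasis}. The third says that secondary control contains a single integrator. The grid need not be passive or minimum phase. Time runs over $[-H,1]$ with $x(-H)=0$, and synchronization will occur at time $0$.

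\section{Thermostatically controlled loads}\label{s:tcl}

A cooling load has temperature $T$ and switch state $\sigma\in\{0,1\}$, governed by
\begin{equation}\label{tcl}
\begin{gathered}
\dot T=-k(T-\hat T+\Theta\sigma),\\
\sigma(t^+)=\begin{cases}1,&T\ge\overline T-Kf(\omega),\\ 0,&T\le\underline T-Kf(\omega),\\ \sigma(t),&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
Here $k>0$ and $\hat T-\Theta<\underline T<\overline T<\hat T$. The gain is $K>0$, and $f$ is any smooth function with $f(0)=0$ and $f'(0)=1$. The rule of \cite{short} is $f(\omega)=\omega$.

\subsection{Switching schedules}

Let $E_0=\hat T-\overline T$ and $E_1=\hat T-\underline T$. For $\omega=0$ the load has a cycling rate $\nu$ and a duty cycle $\alpha$, determined by
\begin{equation}\label{rates}
\frac{\alpha}{\nu}=\frac1k\ln\frac{\Theta-E_0}{\Theta-E_1},\qquad
\frac{1-\alpha}{\nu}=\frac1k\ln\frac{E_1}{E_0}.
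\end{equation}
We describe a load by $\p=(\vartheta,\nu)$, where $\vartheta=(E_0,E_1,\Theta)$. Both $\alpha$ and $k/\nu$ depend on $\vartheta$ only. The parameters range over a compact set, and the unit of time is such that both durations in \eqref{rates} are at least $4$.

Put $\theta_{2j}=j/\nu$ and $\theta_{2j+1}=(j+\alpha)/\nu$ for $j\in\mathbb Z$. An undisturbed load switches at the \emph{scheduled times} $s+\theta_i$, turning ON for even $i$ and OFF for odd $i$. We call $s$ its \emph{offset}; only its value modulo $1/\nu$ matters. The state of this load is $\sigma^0(t-s)$, where $\sigma^0(t)$ is the indicator of $\{\nu t\}<\alpha$.

The frequency changes the offset only at switches. Solving the temperature equation shows that the switching times $\tau_i$, and the offsets $s_i$ just before them, satisfy
\begin{equation}\label{rec}
\tau_i=s_i+\theta_i+\Phi_i(\omega(\tau_i)),\quad s_{i+1}=s_i+\Psi_i(\omega(\tau_i)).
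\end{equation}
The functions $\Phi_i,\Psi_i$ depend on the parity of $i$. With $v=Kf(\omega)$ small,
\begin{align*}
k\Phi_0&=-\ln(1+\tfrac{v}{E_0}),& k(\Psi_0-\Phi_0)&=\ln(1-\tfrac{v}{\Theta-E_0}),\\
k\Phi_1&=-\ln(1-\tfrac{v}{\Theta-E_1}),& k(\Psi_1-\Phi_1)&=\ln(1+\tfrac{v}{E_1}).
\end{align*}
Define the sensitivities $c_i=\Psi_i'(0)$ and the \emph{mobilities} $\gamma_i=\nu c_i^2$. Then
\[
c_0=-\frac{K\Theta}{kE_0(\Theta-E_0)},\qquad c_1=\frac{K\Theta}{kE_1(\Theta-E_1)}.
\]
In particular $\nu c_i$ and $\nu\gamma_i$ depend on $\p$ only through $\vartheta$, and by \eqref{rates},
\begin{equation}\label{dom}
c_0<0<c_1,\qquad |c_0|/c_1=\exp\big(k(1-2\alpha)/\nu\big).
\end{equation}

A signal $\omega$ is \emph{admissible} if, for all parameters, $\Phi_i(\omega(\cdot))$ and $\Psi_i(\omega(\cdot))$ have supremum norm and Lipschitz constant at most $1/4$. This holds when $\omega$ and $\dot\omega$ are small, and also when they are bounded and $K$ is small. Equation \eqref{rec} then determines $\tau_i$ uniquely, and switches are more than $3$ apart. Writing $s(t)$ for the current offset, we have
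\begin{equation}\label{state}
\sigma(t)=\sigma^0\big(t-s(t)+O(\|\omega\|_\infty)\big).
\end{equation}

\subsection{Heterogeneous populations}

Let $\mu$ be the distribution of $\p$ and $\Gamma>0$ the total power rating.

\begin{assumption}\label{a:het}
Under $\mu$, the duty cycle $\alpha$ is almost surely irrational. Given $\vartheta$, the rate $\nu$ has a density $\rho_\vartheta$, bounded uniformly in $\vartheta$.
\end{assumption}

The parameter distribution simulated in \cite{kasis} satisfies this assumption. The closed-loop results also require smoothness.

\begin{assumption}\label{a:smooth}
For some integer $\kappa\ge2$, the densities $\rho_\vartheta$ are bounded in $C^\kappa(\mathbb R)$, uniformly in $\vartheta$.
\end{assumption}

\begin{definition}
In the \emph{desynchronized population}, $\p$ has law $\mu$, the initial phase $\nu s$ is uniform on $[0,1)$ and independent of $\p$, and $d(t)=\Gamma\,\E(\sigma(t)-\alpha)$. A \emph{desynchronized sequence} consists of populations of $N$ loads, $N\to\infty$, whose empirical distributions of $(\p,s)$ converge weakly to this law. Their demand is $d_N=\frac\Gamma N\sum_j\sigma_j-\Gamma\int\alpha\,d\mu$.
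\end{definition}

Independent sampling gives a desynchronized sequence almost surely. For $\omega=0$ the desynchronized population has $d\equiv0$. For finite $N$ and bounded $p^L$, the system \eqref{grid}, \eqref{tcl} has a unique solution, because $\omega$ is Lipschitz and the hysteresis band has fixed width.

\section{Synchronization under frequency control}\label{s:main}

\subsection{Response to a prescribed frequency}

We first determine how long heterogeneity resists a small signal.

\begin{theorem}\label{th:open}
Let Assumption~\ref{a:het} hold, let $K>0$, and consider the desynchronized population.
\begin{enumerate}[(i)]
\item For every $\eta\in(0,1)$ there are $C$ and $R$ such that, for all large $H$, some smooth signal supported in $[-H,0]$ with $\|\omega\|_{C^2}\le CH^{-1/2}$ has the following effect. A fraction at least $1-\eta$ of the loads switches ON during $(-\eta,\eta)$, and $|d(t)|\le\eta$ for all $t\le-R$.
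\item If signals $\omega_H$ vanish before $-H$ and $\|\omega_H\|_{C^2}=o(H^{-1/2}/\log H)$, then $\sup_{t\le1}|d(t)|\to0$ as $H\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Closed-loop analysis}

The next theorem is our main result. The gain is fixed before the size of the disturbance is chosen.

\begin{theorem}\label{th:weak}
Let Assumptions~\ref{a:grid}--\ref{a:smooth} hold and let $\eta\in(0,1)$. There is $K_0>0$ with the following property. For every $K\in(0,K_0]$ and every $\epsilon\in(0,\eta]$, there are a horizon $H$ and a piecewise continuous disturbance with
\[
|p^L(t)|\le\epsilon,\qquad -H\le t\le1,
\]
such that, for every desynchronized sequence and all large $N$, at least $(1-\eta)N$ loads of the system \eqref{grid}, \eqref{tcl} switch ON during $(-\eta,\eta)$.

If $\eta\le\eta_0$, then also $\max_{|t|\le1}|\omega(t)|\ge\omega_0$. The constants $\eta_0,\omega_0>0$ depend only on the grid and on $\Gamma$.
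\end{theorem}

The demand thus rises by at least $(1-2\eta)\Gamma$ in a time $2\eta$. The disturbance is a fixed function of time. It uses no measurements and no information about individual loads.

For large gains the loads react to the approaching event, and we do not prove that they synchronize. The frequency response is nevertheless far larger than the disturbance.

\begin{theorem}\label{th:any}
Let Assumptions~\ref{a:grid}--\ref{a:smooth} hold and let $K>0$ be arbitrary. There is $c>0$ such that every sufficiently small $\epsilon>0$ admits a horizon $H$ with the following property. For every desynchronized sequence and all large $N$, some disturbance with $|p^L|\le\epsilon$, which may depend on the population, gives
\[
\max_{-H\le t\le1}|\omega(t)|\ge c\,\epsilon^{1/\kappa}.
\]
\end{theorem}

Hence no positive gain admits a bound $\|\omega\|_\infty\le C\|p^L\|_\infty+o(1)$ as $N\to\infty$ with $C$ independent of the horizon. Conventional loads ($K=0$) do satisfy such a bound.

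\subsection{Outline of the construction}

A short pulse affects a load only if the load switches during it. Play a pulse at time $-x$ and again at time $-xn/(n+1)$. A load with a switch scheduled at a time $s$ near $0$ meets both pulses when $x$ is close to a multiple of $n+1$ periods. The points at which it meets them differ by about $s/(n+1)$, as on a vernier scale. The first kick alters the size of the second, and averaging over $x$ and over the sign of the pulse leaves a drift that depends on $s$. The signal need not be tuned to the period of the load.

The pulses also act as noise. With $L$ replays at different speeds, the ratio of drift to noise variance can be made of order $\sqrt L$. In the limit we obtain a movable trap, which acts on switches scheduled in the distant future. Moving it suitably collects one ON switch of almost every load near time $0$. Long before that time, the spread of periods hides this alignment from the aggregate demand.

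\begin{remark}
The scheme of \cite{kasis} is not of the form \eqref{tcl}, and our results are consistent with that paper. Its design condition keeps all frequency thresholds away from zero. Sufficiently small disturbances therefore do not activate a large desynchronized population on any fixed horizon. Theorem~\ref{th:weak} shows that a small slope is no substitute for this deadband.
\end{remark}

\begin{remark}\label{r:open}
The proof of Theorem~\ref{th:weak} applies to any disturbances $p^L_N$, bounded by $\epsilon$, that converge to $p^L$ in $L^1$. For a given desynchronized sequence, the conclusion therefore persists under small perturbations of $p^L$ within this bound, with a tolerance independent of $N$.
\end{remark}

\begin{remark}
The constants produced by the proofs are very large, and the loads must remember their phases throughout $[-H,1]$. Door openings, parameter drift and randomized switching erase this memory and are outside the model. The theorems rule out a type of guarantee. They do not estimate the risk in a real grid, and they do not conflict with the simulations in \cite{webborn}.
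\end{remark}

\section{Conclusion}\label{s:con}

For noise-free TCLs with smoothly frequency-dependent set-points, heterogeneity delays synchronization but does not exclude it. Under Assumptions~\ref{a:grid}--\ref{a:smooth}, a weakly coupled population can be synchronized by arbitrarily small disturbances, and no positive gain gives a finite amplification bound. A guarantee for all times needs a further ingredient, such as a deadband or independent noise. Two questions remain open: whether excursions of a fixed size occur at every gain, and how much noise suffices to suppress the effect.

\appendix

We begin with two lemmas on the aggregate demand. We write $d[\omega]$ when the signal has to be displayed.

\begin{lemma}\label{l:cont}
Consider admissible signals on a fixed bounded interval, equal to zero before it.
\begin{enumerate}[(i)]
\item Suppose that the signals converge uniformly, and that the laws of $(\p,s)$ converge weakly to a law under which $s$ has a density given $\p$. Then the demands converge uniformly. The fraction of loads that switch ON in a given open interval has lower limit at least its value for the limiting population.
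\item For the desynchronized population,
$|d[\omega](t)-d[\tilde\omega](t)|\le C\sup_{t'\le t}|\omega(t')-\tilde\omega(t')|$.
\end{enumerate}
\end{lemma}

\emph{Proof of Lemma~\ref{l:cont}:}
In \eqref{rec}, both $\tau_i$ and $s_{i+1}$ increase with $s_i$, with slopes in $[2/3,4/3]$. They are Lipschitz in $\omega$ for the supremum norm and continuous in $\p$. The number of switches in the interval is bounded. Each switching time is therefore continuous in $(\p,s,\omega)$, increasing and bi-Lipschitz in $s$, and Lipschitz in $\omega$.

Under the limiting law, a given $t$ is almost surely not a switching time. Then $\sigma(t)$ is locally constant in $(t,\p,s,\omega)$. Hence the limiting demand is continuous, and the demands converge along every convergent sequence of times. This gives uniform convergence. The second claim in (i) is the portmanteau theorem. For (ii), freeze both signals after $t$. The two switch states can differ only if $t$ is within $C\|\omega-\tilde\omega\|_\infty$ of a switching time, and the fraction of such loads is $O(\|\omega-\tilde\omega\|_\infty)$.
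\hfill$\blacksquare$

Let $\sigma^+_\delta(t)$ and $\sigma^-_\delta(t)$ be the maximum and minimum of $\sigma^0$ on $[t-\delta,t+\delta]$, where $0\le\delta<1$. Let $g$ be a smooth probability density supported in $[-1,1]$. The \emph{target population} has law $\mu\otimes g$: its offset $S_g$ has density $g$ and is independent of $\p$. We denote its demand by $d_g[\omega]$ and put $d_g=d_g[0]$.

\begin{lemma}\label{l:deph}
Let Assumption~\ref{a:het} hold.
\begin{enumerate}[(i)]
\item Let $\mathcal S$ be a family of functions of $(\p,s)$ that is compact for convergence in probability. Then $\E\sigma^\pm_\delta(t-S)\to\E(\alpha\pm2\delta\nu)$ as $t\to-\infty$, uniformly in $S\in\mathcal S$. In particular $d_g(t)\to0$.
\item Let $S_\Lambda$ be the quantile function of $g$ evaluated at $\{\Lambda\gamma_0\}$. As $\Lambda\to\infty$, the law of $(\p,S_\Lambda)$ tends to $\mu\otimes g$, and $\E\sigma^\pm_\delta(t-S_\Lambda)-\E\sigma^\pm_\delta(t-S_g)\to0$ uniformly in $t\in\mathbb R$.
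\end{enumerate}
\end{lemma}

\emph{Proof of Lemma~\ref{l:deph}:}
(i) Let $\psi$ be continuous and $m\ne0$ an integer. By the Riemann--Lebesgue lemma, $\E[\psi(\p)\ex(m\nu(t-S))]\to0$. This expression is continuous in $S$ uniformly in $t$, so the convergence is uniform on $\mathcal S$. Thus $\{\nu(t-S)\}$ becomes uniform and independent of $\p$. The discontinuities of $\sigma^\pm_\delta$ are null for the limiting law, and the claim follows.

(ii) Van der Corput's lemma \cite[Ch.~VIII]{stein} states that $|\int_I\ex(\phi)|\le C\lambda^{-1/2}$ on any interval $I$ where $|\phi''|\ge\lambda$. Given $\vartheta$, the mobility $\gamma_0$ is a positive multiple of $1/\nu$. Approximating $\psi\rho_\vartheta$ in $L^1$ by step functions, and then integrating over $\vartheta$, we get for integers $m$ and $m'\ne0$
\[
\sup_t\big|\E[\psi(\p)\ex(m\nu t+m'\Lambda\gamma_0)]\big|\to0 .
\]
Take any sequence of pairs $(\Lambda,t)$ with $\Lambda\to\infty$. In every subsequential limit law of $(\p,\{\nu t\},\{\Lambda\gamma_0\})$, with the last two coordinates on the circle, the last coordinate is uniform and independent of the others. Since $g$ is a density, $\sigma^\pm_\delta(t-S_\Lambda)$ is an almost everywhere continuous function of this triple under the limit law. Both claims follow.
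\hfill$\blacksquare$

\subsection*{Replayed pulses}

If $y$ is smooth and vanishes near the initial time, the grid input $Q(\partial)y$ produces the frequency $Z(\partial)y$. We build all signals in this form. For Theorem~\ref{th:open}, which involves no grid, use any grid that satisfies Assumption~\ref{a:grid}.

Fix a smooth $\chi\not\equiv0$ supported in $[-\frac12,\frac12]$. The function $y(t)=\ell^{\deg Z}\chi(t/\ell)$ gives a frequency pulse $\varphi_\ell(t/\ell)$, where $\varphi_\ell=\ell^{\deg Z}Z(\partial/\ell)\chi$. We have $\int\varphi_\ell=0$, and $\varphi_\ell\to\varphi:=\partial^{\deg Z}\chi$ with all derivatives as $\ell\to0$. Let
\[
w(x)=\int\varphi'(x+x')\varphi(x')\,dx',\qquad \hat w(x)=2\pi\mathrm{i}x|\hat\varphi(x)|^2 .
\]
The function $w$ is odd, nonzero and supported in $[-1,1]$. Scale $\chi$ so that $\max w=1$. For $b\in(0,1)$ define the \emph{trap field}
\begin{equation}\label{field}
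F(x)=\sum_{i\in\mathbb Z}\gamma_i\,w\big((x+\theta_i)/b\big).
\end{equation}

Given integers $L\ge1$, $n\ge4$, $P\ge1$ and a step $h\in(0,1/n]$, set $\ell=b/n$, $a=\sqrt{nh}$, $\lambda_0=1$, $\beta_0=L^{-1/4}$, and
\[
n_j=n+j,\quad\lambda_j=\frac{n_j}{n_j+1},\quad\beta_j=L^{-3/4},\qquad 1\le j\le L.
\]
A \emph{block} with center $z$ and position $X\ge X_*:=2(n+L+1)^2P$ is the signal
\begin{equation}\label{block}
\omega(t)=\frac a{\sqrt P}\sum_{j=0}^L\beta_j\sum_{l=1}^P\xi_l\,\varphi_\ell\Big(\frac{t-z+\lambda_j(X+l)}{\ell}\Big).
\end{equation}
The $\xi_l$ are independent uniform signs, with expectation $\E_\xi$. The terms with a given $j$ form \emph{train} $j$. The $\lambda_j$ differ by at least $(n+L+1)^{-2}$, so the trains occupy disjoint time intervals, with train $0$ first. The pulses are at least $1/4$ apart, and the block is admissible for large $P$.

\begin{lemma}\label{l:block}
Fix $b$. Let $\Delta$ be the change of offset caused by \eqref{block}, starting from offset $s$, and let $\Delta^*$ be the largest absolute change during the block. Put
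\[
\mathcal E=\sup_{s,z,X}\Big(\big|h^{-1}\E_\xi\Delta-F(s-z)\big|+h^{-1}\E_\xi\Delta^2\Big).
\]
If $\alpha$ and $\nu$ are irrational, then
\begin{equation}\label{limits}
\lim_{L\to\infty}\limsup_{n\to\infty}\limsup_{h\to0}\limsup_{P\to\infty}\mathcal E=0 .
\end{equation}
Moreover, $\E_\xi(\Delta^*)^4\le C_{L,n}h^2$ for large $P$, uniformly in $\p,s,z,X$.
\end{lemma}

\emph{Proof of Lemma~\ref{l:block}:}
In Steps 1--3 the constants may depend on $L$ and $n$, but not on $h,P,s,z,X,\p$.

\emph{Step 1: one pulse.}
A pulse $\varepsilon\varphi_\ell((t-t_0)/\ell)$ acts only on a switch scheduled in its support, and there is at most one such switch. By \eqref{rec} and the implicit function theorem, it changes the offset by
\begin{equation}\label{kick}
\varepsilon U(s-t_0)+\varepsilon^2Y(s-t_0)+O(|\varepsilon|^3),
\end{equation}
with the error bounded in $C^3$. Here
\[
U(x)=\sum_ic_i\varphi_\ell,\quad
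Y(x)=\sum_i\Big[\frac{\Psi_i''(0)}2\varphi_\ell^2+\frac{c_i\Phi_i'(0)}{\ell}\varphi_\ell\varphi_\ell'\Big],
\]
where $\varphi_\ell$ and $\varphi_\ell'$ are evaluated at $(x+\theta_i)/\ell$. Both functions have period $1/\nu$. Since $\int\varphi_\ell\varphi_\ell'=0$, the means of $Y$ and $U^2$ are $O(1/n)$, with a constant independent of $L$ and $n$. The Fourier coefficients of $U$ are
\begin{equation}\label{Um}
U_m=\nu\ell\,\hat\varphi_\ell(m\nu\ell)\big(c_0+c_1\ex(m\alpha)\big),\qquad U_0=0.
\end{equation}

\emph{Step 2: one train.}
Fix $j$, put $\varepsilon=\beta_ja/\sqrt P$, and for this step number the pulses in the order of their times $t_l$. Let $G_l(s)$ be the displacement after $l$ pulses when the train is applied to the offset $s$. Then
\begin{equation}\label{Gl}
G_l-G_{l-1}=\varepsilon\xi_lU(s+G_{l-1}-t_l)+\varepsilon^2R_l(s+G_{l-1}),
\end{equation}
where $R_l$ is bounded in $C^3$ and $\xi_l$ is independent of $G_{l-1}$. Write $\|\cdot\|_q$ for the $L^q$ norm over the signs, $2\le q<\infty$. For martingale differences $m_l$, Burkholder's inequality \cite{burkholder} gives
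\[
\Big\|\max_l\Big|\sum_{l'\le l}m_{l'}\Big|\Big\|_q^2\le C_q\sum_l\|m_l\|_q^2 .
\]
Differentiate \eqref{Gl} $r$ times in $s$, for $r=0,1,2,3$ in turn. Apart from bounded coefficients, the right side is affine in $G_{l-1}^{(r)}$ and polynomial in the lower derivatives, whose moments have already been bounded. Thus $x_l=\|\max_{l'\le l}|G_{l'}^{(r)}(s)|\|_q$ satisfies
\[
x_l^2\le C\frac{a^2}P\sum_{l'<l}(1+x_{l'}^2),
\]
and Gronwall's inequality gives $x_P\le Ca$. For periodic $G$ we have $\sup|G|^q\le C\int(|G|^q+|G'|^q)$, the integral being over a period. Hence
\begin{equation}\label{tr1}
\big\|\max_l\|G_l\|_{C^2}\big\|_q\le Ca .
\end{equation}
Let $G^j=G_P$ and $V_j(s)=\varepsilon\sum_l\xi_lU(s-t_l)$. The difference $G^j-V_j$ consists of the terms $\varepsilon^2R_l$ and of the martingale with increments $\varepsilon\xi_l[U(s+G_{l-1}-t_l)-U(s-t_l)]$. These increments and their first two derivatives are $O(\varepsilon a)$ in $L^q$. The same two inequalities give
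\begin{equation}\label{tr2}
\big\|\,\|G^j-V_j\|_{C^1}\big\|_q\le Ca^2 .
\end{equation}
Taking expectations in \eqref{kick} and using \eqref{tr1}, we also get
\begin{equation}\label{tr3}
\E_\xi G^j(s)=\varepsilon^2\sum_lY(s-t_l)+O(a^3).
\end{equation}

\emph{Step 3: composition.}
The bounds \eqref{tr1} and \eqref{tr2} are uniform in $s$, so they can be used although the trains share their signs. Write $j'\prec j$ if train $j'$ precedes train $j$. Taylor's formula gives
\[
\Delta=\sum_jG^j(s)+\sum_{j'\prec j}V_j'(s)V_{j'}(s)+O(a^3)
\]
in $L^2$, and $\E_\xi\Delta^2=\E_\xi(\sum_jV_j(s))^2+O(a^3)$. The errors disappear in \eqref{limits}, since $a^3/h\to0$ as $h\to0$. The bound on $\Delta^*$ follows from \eqref{tr1}.

\emph{Step 4: averaging.}
Put $u=s-z$. Then $h^{-1}\E_\xi V_j'V_{j'}$ is the average of
\[
n\beta_j\beta_{j'}\,U'(u+\lambda_jx)\,U(u+\lambda_{j'}x)
\]
over $x=X+1,\dots,X+P$. This function of $x$ has an irrational period. By Weyl's equidistribution theorem \cite{kuipers}, the average tends to its mean as $P\to\infty$, uniformly in $X$ and $u$. The same applies to $\E_\xi V_jV_{j'}$ and to \eqref{tr3}. There are three kinds of terms.

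\emph{A single train.} The terms \eqref{tr3} and $\E_\xi V_j^2$, divided by $h$, contribute $O(\sum_j\beta_j^2)=O(L^{-1/2})$ by Step 1, uniformly in $n$.

\emph{Two different replays, $j,j'\ge1$.} The mean involves only products $U_mU_{m'}$ with $m,m'\neq0$ and
\[
m\,n_j(n_{j'}+1)+m'\,n_{j'}(n_j+1)=0 .
\]
The two integer coefficients exceed $n^2$ and differ by $j-j'$, so their greatest common divisor is at most $L$. Hence $|m|,|m'|\ge n^2/L$. By \eqref{Um} and the rapid decay of $\hat\varphi_\ell$, these terms vanish as $n\to\infty$.

\emph{Train $0$ and a replay.} The indices are now $(n_j+1)m$ and $-n_jm$, and $\beta_0\beta_j=1/L$. The total contribution to $h^{-1}\E_\xi\Delta$ is
\begin{equation}\label{echo}
\frac nL\sum_{j=1}^L\sum_{m\ne0}2\pi\mathrm{i}(n_j+1)m\nu\,U_{(n_j+1)m}U_{-n_jm}\,\ex(m\nu u).
\end{equation}
The contribution to $h^{-1}\E_\xi\Delta^2$ lacks the factor $2\pi\mathrm{i}(n_j+1)m\nu$ and is $O(1/n)$. Since $n_j\ell\to b$, \eqref{echo} differs by $o(1)$, as $n\to\infty$, from
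\begin{multline*}
\sum_{m\ne0}\nu^2b\,\hat w(m\nu b)\,\ex(m\nu u)\Big[c_0^2+c_1^2\ex(m\alpha)\\
+\frac{c_0c_1}L\sum_{j=1}^L\big(\ex((n_j+1)m\alpha)+\ex(-n_jm\alpha)\big)\Big].
\end{multline*}
The terms on the first line form the Fourier series of $F(u)$. The term on the second line is bounded by $C\min(1,(L|\sin\pi m\alpha|)^{-1})$ for all $n$. As $\alpha$ is irrational, its total contribution tends to zero as $L\to\infty$, by dominated convergence in $m$. This proves \eqref{limits}.
\hfill$\blacksquare$

\subsection*{Moving the trap}

A \emph{sweep} is the flow of
\begin{equation}\label{ode}
ds/dr=F(s-z(r))
\end{equation}
in an auxiliary time $r$, while $z(r)$ moves between two given points at a constant speed $v>0$. The mobilities alone do not tell ON switches from OFF switches. For this purpose we also use, once, the \emph{marking map}
\begin{equation}\label{mark}
s\mapsto s-\delta_0\nu(c_0+c_1).
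\end{equation}

\begin{lemma}\label{l:trap}
Let Assumption~\ref{a:het} hold. Let $S$ be a step function of $\gamma_0$ with values in $[-1,1]$, and let $\delta>0$. For every small $\delta_0>0$ there are a width $b$ and a finite list of sweeps, with \eqref{mark} inserted between two of them, that bring a fraction at least $1-\delta$ of the desynchronized population to within $\delta$ of the offset $S$, modulo $1/\nu$.
\end{lemma}

\emph{Proof of Lemma~\ref{l:trap}:}
We first find the limit of a sweep as $b\to0$. Suppose that $v\notin\{\gamma_0,\gamma_1\}$, and that the initial offsets converge to one with no switch scheduled at the starting point. Since $w$ is odd, it suffices to treat a sweep to the right. At most one term of \eqref{field} is nonzero, and its argument $x=(s+\theta_i-z)/b$ obeys
\[
b\,dx/dr=\gamma_iw(x)-v .
\]
It enters $[-1,1]$ at $x=1$. If $\gamma_i<v$, it leaves at $-1$ after a time $O(b)$, and $s$ changes by $O(b)$. If $\gamma_i>v$, it can neither pass a point where $w=1$ nor leave through $x=1$. The limiting rule is therefore as follows: the schedule is at rest until $z$ reaches a switch of mobility greater than $v$, and from then on it moves with $z$.

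We design the sweeps for this rule. Let $\Pi$ exceed all periods.

\emph{Stage 1.} By \eqref{dom}, $\gamma_0\ne\gamma_1$ almost surely. Choose speeds $v_1<\dots<v_J$ so that, outside a fraction $\delta/2$ of the loads, one of them lies strictly between $\gamma_0$ and $\gamma_1$. We follow only these loads. Sweep from $-2\Pi$ to $-\Pi$ at each speed, in increasing order. The last speed below $\max(\gamma_0,\gamma_1)$ exceeds $\min(\gamma_0,\gamma_1)$. That sweep carries a switch of the more mobile type to $-\Pi$, and the later ones have no effect.

\emph{Stage 2.} Apply \eqref{mark}, with $\delta_0$ so small that all shifts are below $1$ in magnitude. If $\gamma_0>\gamma_1$, then $c_0+c_1<0$, and the ON switch at $-\Pi$ moves to the right. If $\gamma_0<\gamma_1$, the OFF switch at $-\Pi$ moves to the left. In both cases the first switch to the right of $-\Pi$ is now an ON switch. A sweep from $-\Pi$ to $0$, slower than all mobilities, carries it to $0$.

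\emph{Stage 3.} Let $S=S_j$ for $\gamma_0\in(v'_{j-1},v'_j)$, where $0<v_0'<v_1'<\cdots$, and put $S_0=0$. For $j=1,2,\dots$, sweep at speed $v'_{j-1}$ through $S_{j-1}$ and stop at $S_j$. Start from a point of $[-2,2]$ different from $S_0,S_1,\dots$, and omit the sweep if $S_j=S_{j-1}$. No OFF switch is scheduled in $[-2,2]$. This sweep thus moves exactly the loads with $\gamma_0>v'_{j-1}$ from $S_{j-1}$ to $S_j$. The final offset is $S$.

For almost all the loads we follow, the conditions for the limiting rule hold in every sweep. Indeed, the mobilities and the initial offsets have no atoms, and $\theta_i-\theta_{i'}=\Pi$ has probability zero. In Stages 2 and 3 the starting points are free of switches by construction. The final offsets therefore converge almost surely as $b\to0$, and a small $b$ proves the lemma.
\hfill$\blacksquare$

\begin{proposition}\label{p:herd}
Let Assumptions~\ref{a:grid} and \ref{a:het} hold, and let $K>0$, $g$ and $\delta>0$ be given. There is $C$ such that, for all large $H$, there is a smooth $y$, zero for $t\le-H+1$ and constant for $t\ge-H/C$, with the following properties.
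\begin{enumerate}[(i)]
\item The signals $\omega^\circ=Z(\partial)y$ and $u^\circ=Q(\partial)y$ satisfy $\|\omega^\circ\|_{C^2}\le CH^{-1/2}$ and $\|u^\circ\|_\infty\le\delta$.
\item The desynchronized population satisfies $|d[\omega^\circ](t)-d_g(t)|\le\delta$ for all $t$.
\item The joint law of $\p$ and the final offset, suitably represented modulo $1/\nu$, is within Prokhorov distance $\delta$ of $\mu\otimes g$.
\end{enumerate}
\end{proposition}

\emph{Proof of Proposition~\ref{p:herd}:}
It suffices to obtain errors $O(\delta)$ for small $\delta$, with constants independent of $\delta$. Choose $\Lambda$ so that both errors in Lemma~\ref{l:deph}(ii), applied to $\sigma^\pm_{5\delta}$, are below $\delta$. Choose a step function $S$ of $\gamma_0$, with values in $[-1,1]$, such that $\PP(|S-S_\Lambda|>\delta)\le\delta$. Apply Lemma~\ref{l:trap} with a small $\delta_0$, and let $\bar s(r)$ be the resulting path of offsets. The family of all $\bar s(r)$, including both sides of the jump, is compact in probability.

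Divide the sweeps into steps of length $h$, discarding incomplete steps. Suppose that there are $J=O(1/h)$ steps, starting at $r_1,\dots,r_J$. For step $j$ play a block with center $z(r_j)$, position $X_j=10^{J-j}X_*$ and new independent signs. For large $P$ it lies in $[-3X_j,-X_j/3]$. The blocks thus come in the correct order, are more than $P$ apart, and lie in $[-CP,-P]$, with $C$ independent of $P$.

To realize \eqref{mark}, take a smooth function $\Xi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Add $-\delta_0Z'(0)^{-1}\Xi((t-t_0)/P)$ to $y$, with $[t_0,t_0+P]$ in the appropriate gap. Its contribution to $u^\circ$ is $O(\delta_0)$. Its frequency signal is $O(1/P)$, has derivative $O(1/P^2)$ and has integral $-\delta_0$. During this signal, switches of one type are $1/\nu+O(1/P)$ apart. Summing \eqref{rec} gives Riemann sums, and hence the map \eqref{mark} with an error $O(1/P)$. The intermediate displacements are $O(\delta_0)$. We take $\delta_0$ so small that both $O(\delta_0)$ terms are below $\delta/2$.

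Let $s^j$ be the offset before block $j$. Over that block it changes by $hF(s^j-z(r_j))$, plus a bias of at most $h\mathcal E$, plus a martingale difference of variance at most $h\mathcal E$. Since $F$ is Lipschitz, the inequalities of Doob and Gronwall give
\[
\E_\xi\max_j|s^j-\bar s(r_j)|\le C(\mathcal E+\sqrt{\mathcal E}+h+1/P),
\]
and the same bound at the end of the last block. Here $C$ is independent of $L,n,h,P$. In addition, the largest $\Delta^*$ over all blocks has fourth moment at most $JC_{L,n}h^2=O(h)$ for fixed $L,n$.

By the reverse Fatou lemma, \eqref{limits} also holds for $\E\min(1,\mathcal E)$. Choose $L$, then $n$, then $h$. By Markov's inequality and Fubini's theorem, for every large $P$ we can then fix the signs so that
\begin{equation}\label{track}
\PP\big(\sup_t|s(t)-\bar s(r(t))|>\delta\big)\le\delta .
\end{equation}
Here $r(t)$ is the stage of the path reached by the blocks and the marking completed before $t$. Taking $P$ to be the integer part of a small multiple of $H$ gives the support of $y$ and property (i).

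Outside a fraction $3\delta$ of the loads, the final offset is within $3\delta$ of $S_\Lambda$. This proves (iii). After the last block, \eqref{state} shows that these loads have $\sigma(t)$ between $\sigma^-_{5\delta}(t-S_\Lambda)$ and $\sigma^+_{5\delta}(t-S_\Lambda)$. Since $g$ is bounded, $\E(\sigma^+_{5\delta}-\sigma^-_{5\delta})(t-S_g)=O(\delta)$. The choice of $\Lambda$ gives (ii) for these times.

All earlier times satisfy $t\le-P$. By \eqref{state} and \eqref{track}, $\sigma(t)$ then lies between $\sigma^\pm_{2\delta}(t-\bar s(r(t)))$ outside a fraction $\delta$ of the loads. Lemma~\ref{l:deph}(i) shows that $d[\omega^\circ](t)$ and $d_g(t)$ are both $O(\delta)$ for large $P$.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{th:open}:}
(i) Apply Proposition~\ref{p:herd} with $g$ supported in $[-\eta/2,\eta/2]$ and $\delta=\eta/8$. Choose $R$ so that $|d_g(t)|\le\eta/2$ for $t\le-R$.

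(ii) Put $\varepsilon=\|\omega_H\|_{C^2}$ and fix $t\le1$. Cut the signal off smoothly on $[t,t+1]$ and call the result $\omega$. The final offset then differs from $s(t)$ by $O(\varepsilon)$. Take a smooth $\psi$ supported in $[-1,1]$ whose integer translates sum to one, and let $\omega_l=\omega\,\psi(\cdot-l)$. All relevant $l$ lie in an interval of $2^J=O(H)$ integers. The quantity
\[
\tilde s_l=s+\sum_{l'<l}\sum_i\psi(\tau_i-l')\Psi_i(\omega(\tau_i))
\]
is within $O(\varepsilon)$ of the offset throughout $[l-2,l+2]$. By \eqref{rec} and Poisson summation,
\begin{align*}
\tilde s_{l+1}-\tilde s_l&=\sum_ic_i\,\omega_l(\tilde s_l+\theta_i)+O(\varepsilon^2)\\
&=\sum_m\varrho_m\hat\omega_l(m\nu)\ex(m\nu\tilde s_l)+O(\varepsilon^2),
\end{align*}
where $\varrho_m=\nu(c_0+c_1\ex(m\alpha))$ depends on $\p$ only through $\vartheta$.

We remove the term $m=0$. Let $z_l=\varrho_0\sum_{l'<l}\int\omega_{l'}$ and $x_l=\tilde s_l-z_l$. For an interval $I$ of indices, put
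\[
\omega_I=\sum_{l\in I}\omega_l(\cdot+z_l),\qquad V_I(x)=\sum_{m\ne0}\varrho_m\hat\omega_I(m\nu)\ex(m\nu x).
\]
Then $x_{l+1}=x_l+V_{\{l\}}(x_l)+O(\varepsilon^2)$. Given $\vartheta$, the function $\omega_I$ does not depend on $\nu$. Its summands have bounded overlap, since $z_{l+1}-z_l=O(\varepsilon)$. By the Cauchy--Schwarz inequality, the bound on $\rho_\vartheta$ and Plancherel's theorem,
\begin{align*}
\E\big[\|V_I\|_{C^1}^2\,\big|\,\vartheta\big]&\le C\sum_{m\ne0}m^4\int|\hat\omega_I(m\nu)|^2\rho_\vartheta(\nu)\,d\nu\\
&\le C\int x^4|\hat\omega_I(x)|^2dx\le C\varepsilon^2|I| .
\end{align*}
The second inequality uses the substitution $x=m\nu$ and the fact that each $x$ arises from $O(|x|)$ values of $m$.

Let $x_I$ be the value of $x_l$ at the left end of $I$, and $\Delta_I$ its increment over $I$. For dyadic $I$, telescoping gives
\[
\Delta_I=V_I(x_I)+\sum\big[V_{I''}(x_{I'}+\Delta_{I'})-V_{I''}(x_{I'})\big]+O(\varepsilon^2|I|).
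\]
The sum runs over the dyadic subintervals of $I$ of length at least two, with left half $I'$ and right half $I''$. Let $\mathcal A_j$ and $\mathcal B_j$ be the $\ell^2$ norms of $\|V_I\|_{C^1}$ and $\Delta_I$ over the dyadic intervals of length $2^j$. The Cauchy--Schwarz inequality yields
\[
\mathcal B_j\le\mathcal A_j+\sum_{j'<j}\mathcal A_{j'}\mathcal B_{j'}+C\varepsilon^2H .
\]
The sum $\mathcal A=\sum_{j\le J}\mathcal A_j$ has mean $O(\varepsilon\sqrt H\log H)=o(1)$. When $\mathcal A\le1/2$, we get $\max_j\mathcal B_j\le2(\mathcal A+C\varepsilon^2H)$.

Thus $s(t)$ equals $s$ plus a function of $\vartheta$, up to an error that tends to zero in probability, uniformly in $t$. Such a shift preserves the uniform distribution of the phase given $\p$. By \eqref{state}, $\sup_{t\le1}|d(t)|\to0$.
\hfill$\blacksquare$

\subsection*{Closing the loop}

Close to time $0$, the demand is too large to be cancelled by the disturbance. We must show that the loop can be released at an arbitrarily early time $-R$ without destroying the alignment.

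Under Assumption~\ref{a:smooth}, integration by parts shows that the functions $\mathcal F_m(x)=\int\rho_\vartheta(\nu)\hat g(m\nu)\ex(\nu x)\,d\nu$ satisfy
\begin{equation}\label{Fm}
|\mathcal F_m(x)|\le C\br{m}^{-2}\br{x}^{-\kappa},\qquad m\in\mathbb Z .
\end{equation}
Expanding $\sigma^0$ in a Fourier series expresses $d_g(t)$, given $\vartheta$, as a sum of the terms $\mathcal F_m(mt)$, $m\neq0$, with bounded coefficients. Hence
\begin{equation}\label{free}
|d_g(t)|\le C_0\br{t}^{-\kappa}.
\end{equation}

\begin{lemma}\label{l:end}
Let Assumptions~\ref{a:grid}--\ref{a:smooth} hold and fix $g$. There are $K_1>0$ and $C$ such that, for all $K\le K_1$ and all $R\ge1$, there is an admissible signal $\omega^*$ on $(-\infty,1]$, zero before $-R$, with the following properties. It is the response of the grid to the input $d_g[\omega^*]\mathbf 1_{t\ge-R}$, and it displaces each switch of any load by at most $CK$.
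\end{lemma}

\emph{Proof of Lemma~\ref{l:end}:}
Write $\Omega(t)=\int_{-\infty}^t\omega$. An input that vanishes before $-R$ and is bounded by $\br{t}^{-2}$ gives $|x(t)|\le C\br{t}^{-2}$ for $t\le1$, because $A$ is Hurwitz. Since $Z(0)=0$, we have $C_\omega A^{-1}B=0$, and so $\Omega=C_\omega A^{-1}x$. Thus $|\omega|,|\dot\omega|,|\Omega|\le C_1\br{t}^{-2}$, with $C_1$ independent of $R$.

Let $\mathcal W$ consist of the Lipschitz signals that vanish before $-R$ and satisfy
\[
|\omega|,\ |\dot\omega|,\ |\Omega|\le C_1(C_0+1)\br{t}^{-2},\qquad t\le1 .
\]
It is a compact convex subset of $C[-R,1]$. Extend its elements linearly to zero on $[1,2]$. They are admissible for small $K$. We claim that
\begin{equation}\label{claim}
|d_g[\omega](t)-d_g(t)|\le CK\br{t}^{-2},\qquad\omega\in\mathcal W,\ t\le1 .
\end{equation}
Here and below, constants are independent of $R$ and of small $K$. By \eqref{free} and \eqref{claim}, for small $K$ the grid response to $d_g[\omega]\mathbf 1_{t\ge-R}$ lies in $\mathcal W$. It depends continuously on $\omega$ by Lemma~\ref{l:cont}, so Schauder's theorem gives a fixed point $\omega^*$.

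Switches are more than $3$ apart, so summing \eqref{rec} gives
\begin{equation}\label{disp}
|\tau_i-s-\theta_i|\le CK\br{\min(\tau_i,0)}^{-1}.
\end{equation}
This proves the bound on the displacements. It remains to prove \eqref{claim}.

Fix $\p$, $i$ and $t\le1$, and let $s^*$ be the initial offset for which $\tau_i=t$. By monotonicity, $\tau_i\le t$ exactly when $s\le s^*$. For the offset $s^*$, \eqref{disp} gives $\tau_j=t-\theta_i+\theta_j+O(K\br{t}^{-1})$ for all $j\le i$. Insert this in \eqref{rec}, and use $\Psi_j(\omega)=c_j\omega+O(K\omega^2)$, $\Phi_i(\omega)=O(K|\omega|)$ and the bound on $\dot\omega$. The result is
\[
s^*=t-\theta_i-D_i+O(K\br{t}^{-2}),\quad D_i=\sum_{j<i}c_j\,\omega(t-\theta_i+\theta_j),
\]
with $D_i=O(K\br{t}^{-1})$. Since $g$ is smooth,
\begin{multline*}
\PP(\tau_i\le t\mid\p)-\PP(S_g+\theta_i\le t\mid\p)\\
=-g(t-\theta_i)D_i+O(K\br{t}^{-2}).
\end{multline*}
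Only the at most two indices with $|t-\theta_i|\le2$ contribute. Summing with signs gives
\[
d_g[\omega](t)-d_g(t)=-\Gamma\,\E\sum_i(-1)^ig(t-\theta_i)D_i+O(K\br{t}^{-2}).
\]
Fix $\vartheta$ and separate the parities of $i$ and $j$. Recall that $\nu c_j$ is $O(K)$ and does not depend on $\nu$. By Poisson summation in $i$, each of the four resulting terms is $O(K)$ times
\begin{equation}\label{term}
\int\rho_\vartheta(\nu)\sum_m\hat g(m\nu)\ex(m(\nu t-\beta))\sum_{l\ge0}\omega\Big(t-\frac{l+\beta'}\nu\Big)d\nu ,
\end{equation}
where $\beta\in\{0,\alpha\}$ and $\beta'\in\{\alpha,1-\alpha,1\}$.

Let $\varsigma(x)=\{x\}-\frac12$. By Euler's summation formula, the sum over $l$ equals
\[
\nu\,\Omega(t)+\varsigma(-\beta')\,\omega(t)-\int_0^\infty\dot\omega(t-u)\,\varsigma(\nu u-\beta')\,du .
\]
The first two terms contribute $O(\br{t}^{-2})$ to \eqref{term}. In the third, insert the boundedly convergent series $\varsigma(x)=-\sum_{m'\ne0}\ex(m'x)/(2\pi\mathrm{i}m')$ and integrate over $\nu$ first. Its contribution is at most
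\begin{multline*}
C\br{t}^{-2}\sum_m\sum_{m'\ne0}\frac1{|m'|}\int_0^\infty|\mathcal F_m(mt+m'u)|\,du\\
\le C\br{t}^{-2}\sum_m\sum_{m'\ne0}\frac{\|\mathcal F_m\|_{L^1}}{|m'|^2},
\end{multline*}
which is $O(\br{t}^{-2})$ by \eqref{Fm}. This proves \eqref{claim}.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{th:weak}:}
Take $g$ supported in $[-\eta/2,\eta/2]$. Choose $K_0\le K_1$ so that the displacements in Lemma~\ref{l:end} are below $\eta/4$. Reduce $K_0$ so that the grid response to every input bounded by $1+\Gamma$ is admissible. Fix $K\le K_0$ and $\epsilon\le\eta$.

\emph{Part 1: the disturbance.}
Choose $R\ge1$ with $C_0R^{-2}\le\epsilon/4$, and let $\omega^*$ be given by Lemma~\ref{l:end}. Apply Proposition~\ref{p:herd} with a small $\delta\le\epsilon/8$ and with $H$ so large that $\omega^\circ$ vanishes after $-R$. For the desynchronized population, define
\[
\omega=\omega^\circ+\omega^*,\qquad p^L=u^\circ+d_g[\omega^*]\mathbf 1_{t\ge-R}-d[\omega].
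\]
By linearity, $\omega$ is the grid response to $p^L+d[\omega]$.

For $t<-R$, Proposition~\ref{p:herd} and \eqref{free} give $|p^L|\le2\delta+\epsilon/4\le\epsilon$. On $[-R,1]$, $d[\omega]$ is the response to the fixed signal $\omega^*$ of a population whose law is within $\delta$ of $\mu\otimes g$. By Lemma~\ref{l:cont}(i), it is within $\epsilon/2$ of $d_g[\omega^*]$ if $\delta$ is small enough. Hence $|p^L|\le\epsilon$ throughout.

At time $-R$, a fraction greater than $1-\eta$ of the loads has an ON switch scheduled in $(-3\eta/4,3\eta/4)$. All these loads switch ON in $(-\eta,\eta)$.

\emph{Part 2: finite populations.}
Let $\omega_N$ be the closed-loop frequency with $N$ loads under $p^L$, or under $p^L_N$ as in Remark~\ref{r:open}. These signals are admissible, uniformly bounded and uniformly Lipschitz. By Lemma~\ref{l:cont}(i), any uniform subsequential limit $\tilde\omega$ is the grid response to $p^L+d[\tilde\omega]$. Lemma~\ref{l:cont}(ii) then gives
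\[
|\tilde\omega(t)-\omega(t)|\le C\int_{-H}^t\sup_{t''\le t'}|\tilde\omega(t'')-\omega(t'')|\,dt' ,
\]
so $\tilde\omega=\omega$ by Gronwall's inequality. Thus $\omega_N\to\omega$ uniformly. By Lemma~\ref{l:cont}(i), at least $(1-\eta)N$ loads switch ON in $(-\eta,\eta)$ for large $N$.

\emph{Part 3: the excursion.}
These loads have no other switch in $[-1,1]$. Hence $d_N(t)-d_N(-t)\ge(1-2\eta)\Gamma$ for $\eta\le t\le1$. We have $\dot\omega_N=C_\omega Ax-(p^L+d_N)/M$, and $\dot x$ is bounded in terms of the grid and $\Gamma$. Integrating $\dot\omega_N(t)-\dot\omega_N(-t)$ over $[0,r]$, $r\le1$, gives
\[
\omega_N(r)-2\omega_N(0)+\omega_N(-r)\le-\Gamma r/M+C(r^2+\eta),
\]
where $C$ depends only on the grid and $\Gamma$. Choose $r$, and then $\eta_0$, so that the right side is at most $-\Gamma r/(2M)$ for $\eta\le\eta_0$. The claim follows with $\omega_0=\Gamma r/(8M)$.
\hfill$\blacksquare$

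\emph{Proof of Theorem~\ref{th:any}:}
Let $\eta=\eta_0$ and take $g$ supported in $[-\eta/2,\eta/2]$. For small $\epsilon\le\eta$, put $R=(4C_0/\epsilon)^{1/\kappa}$. Apply Proposition~\ref{p:herd} with $\delta=\epsilon/8$ and with $H$ so large that $\omega^\circ$ is admissible and vanishes after $-R$. For $N$ loads, use the disturbance
\[
p^L=u^\circ-d_N[\omega^\circ]\mathbf 1_{t<-R}.
\]
By Lemma~\ref{l:cont}(i) and \eqref{free}, $|p^L|\le\epsilon$ for large $N$. The closed-loop frequency equals $\omega^\circ$ up to time $-R$. At that time, for large $N$, at least $(1-\eta)N$ loads have an ON switch scheduled in $(-3\eta/4,3\eta/4)$.

Suppose that $|\omega|\le c'/R$ on $[-R,1]$, for a small constant $c'$. The identities \eqref{rec} remain valid without a bound on $\dot\omega$, with $\tau_i$ the first solution. Each load switches $O(R)$ times, so its switches are displaced by at most $Cc'$, where $C$ is independent of $\epsilon$. Fix $c'$ with $Cc'<\eta/4$. The loads just mentioned then switch ON in $(-\eta,\eta)$, and Part 3 of the previous proof gives $\max_{|t|\le1}|\omega|\ge\omega_0$. This is a contradiction once $c'/R<\omega_0$. Hence $\max|\omega|>c'/R=c\,\epsilon^{1/\kappa}$ for all small $\epsilon$.
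\hfill$\blacksquare$

\end{document}
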